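# Universal Integrality Gaps for Symmetric Admissible Cutting-Plane Proof Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pokutta and Schulz introduced admissible cutting-plane procedures, an axiomatic class that contains Gomory-Chvátal, lift-and-project, Sherali-Adams and split cuts. They suggested that their axioms might yield integrality gaps that do not depend on the procedure. We prove such gaps for every admissible procedure that is symmetric, i.e., commutes with permutations of the variables. There is a single family of set cover instances, with $n$ sets and $m\le 2n^2$ elements, on which every such procedure leaves a gap of $\Omega(\log m)$ after $\Omega(\sqrt{n/\log n})$ rounds. This gap has the largest possible order. A similar result holds for parity constraints of logarithmic width. Moreover, on *every* set cover instance, $r$ rounds improve the linear programming bound by a factor of at most $O(r(\log r+\log\log n))$, while Gomory-Chvátal cuts can attain a factor of $\Omega(r)$. The constants in the gap and in the upper bound depend on the procedure. Finally, for each fixed $k$ we construct a symmetric admissible procedure that solves in one round every problem whose inequalities involve at most $k$ variables. Hence the standard relaxations of vertex cover and max cut have no universal gap.

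*Key words and phrases.* Integer programming, cutting planes, propositional proof systems, integrality gaps, set cover, randomized rounding.

## 1 Introduction.

A cutting-plane procedure $M$ replaces a polytope $P\subseteq[0,1]^n$ by a tighter relaxation $M(P)$ of its integer hull $P_I$. Given an objective $w$, write $z(Q)=\min\{wx:x\in Q\}$. The strength of $M$ on a minimization problem is measured by the integrality gap $z(P_I)/z(M^r(P))$ that remains after $r$ rounds. Lower bounds on this gap are usually proved for one operator at a time, using the particular form of its cuts.

Pokutta and Schulz [2013] proposed to treat all operators at once. They isolated six properties shared by the classical procedures and called any procedure with these properties *admissible*. They showed that certain polytopes without integral points have rank $\Omega(n/\log n)$ for every admissible procedure. They also expressed the belief that their approach could give bounds on integrality gaps that are independent of the procedure.

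Their proof counts inequalities: a cut depends on polynomially many earlier inequalities, while their instances need exponentially many. This says nothing about linear programs of polynomial size. For example, consider the operator that intersects $P$ with the integer hulls of all systems of $n^3$ valid inequalities. Its cuts have polynomially many premises, yet it solves every instance with at most $n^3$ constraints in one round. Since the axioms place no limit on computation, it is not evident that any family of polynomial size can be hard for the whole class.

Our main contributions are the following. Throughout, $M$ is admissible and *symmetric*, meaning that it commutes with permutations of the variables, as all the classical procedures do.

First, we exhibit one family of set cover instances, with $n$ sets and $m\le2n^2$ elements, on which every such $M$ leaves a gap of $\Omega_M(\log m)$ after $\Omega(\sqrt{n/\log n})$ rounds (Corollary 6.3). The gap before any cut is added is at most $1+\ln m$, so all these rounds together gain only a constant factor. For the same number of rounds, no such $M$ refutes certain systems of parity equations of logarithmic width, although at most a $1/2+\epsilon$ fraction of the equations can be satisfied (Theorem 6.4).

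Second, we bound the progress of $M$ on every instance of set cover: $r$ rounds raise the linear programming bound by a factor of at most $O_M(r(\log r+\log\log n))$. The same holds for all 0/1 covering programs, relative to the knapsack-cover relaxation (Theorem 4.1). Any integrality gap for these linear programs thus becomes a universal rank bound.

Third, we show that some lower bound on the width of the constraints is necessary. For each fixed $k$, some symmetric admissible procedure solves all problems of width at most $k$ in one round (Theorem 7.2).

The first two results come from a rounding theorem (Theorem 3.2). If each inequality of $P$ has enough slack at a point $y$, then each $M$-cut is satisfied with probability at least $1/2$ by the randomized rounding of $y$. A union bound would require failure probabilities that are polynomially small in $n$. We avoid this by using the axiom that $M$ commutes with the duplication of coordinates. We identify variables at random, which lowers the dimension and hence the number of premises that the cut needs. Having fewer premises permits further identifications. After about $\log\log n$ steps only constantly many premises remain.

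We briefly discuss related work. For specific operators, rank bounds and integrality gaps on expanding instances were obtained by Buresh-Oppenheim et al. [2006], Schoenebeck [2008], and Singh and Talwar [2010]. The closest result is due to Alekhnovich et al. [2005], who treat set cover and hypergraph vertex cover for the semidefinite Lovász-Schrijver operator. For that one operator their bounds are quantitatively stronger than ours. Linear rank bounds for parity formulas are known for semantic cuts with two premises [Fleming et al., 2021] and for generalizations of split cuts [Dash and Dubey, 2021]. For aggregation and lattice-free closures of packing and covering programs, Bodur et al. [2017, 2018] proved rank bounds that are logarithmic in the integrality gap. The counting argument has a general form in terms of Helly numbers [Basu et al., 2021]. Recent lower bounds on proof length cover tree-like semantic systems with two premises per step [de Rezende et al., 2026] and dag-like Lovász-Schrijver proofs [Sheshadri, 2026]. We know of no earlier family of polynomial size that was shown to be hard for all symmetric admissible procedures.

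Several of our tools are borrowed. Randomized rounding is due to Raghavan and Thompson [1987]. Our identification step hashes variables as in the sketch of Charikar et al. [2002]. Repeatedly shrinking both the alphabet and the dimension resembles the pseudorandom generator of Gopalan et al. [2015]. The closure argument in Lemma 5.2 is standard in proof complexity; compare Alekhnovich et al. [2005].

The paper is organized as follows. Section 2 recalls the axioms, and Section 3 proves the rounding theorem. Section 4 applies it to arbitrary covering problems. Section 5 treats expanding systems of constraints, and Section 6 derives the integrality gaps. Section 7 constructs the procedure for bounded width.

## 2 Admissible Procedures and Identification of Variables.

All polytopes are rational and lie in a 0/1-cube. The bounds $0\le x\le 1$ are an implicit part of every system of inequalities. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We use the definition in Pokutta and Schulz [2013].

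**Definition 2.1.** *An operator $M$ that maps polytopes to polytopes is* admissible *if it has the following properties.*

1. $P_I\subseteq M(P)\subseteq P$.
2. *If $P\subseteq Q$, then $M(P)\subseteq M(Q)$.*
3. *$M(F\cap P)=F\cap M(P)$ for each face $F$ of the cube.*
4. *If $x_i\le\epsilon<1$ is valid for $P$, then $x_i\le0$ is valid for $M(P)$, and likewise for lower bounds.*
5. *$M$ commutes with the flips $x_i\mapsto1-x_i$ and with the duplications $x\mapsto(x,x_i)$.*
6. *There is a polynomial $p$ with the following property. For any system describing $P\subseteq[0,1]^n$, each inequality valid for $M(P)$ is valid for $M(P')$, where $P'$ is described by some subsystem of at most $p(n)$ inequalities.*

*We call $M$* symmetric *if it also commutes with permutations of the coordinates. An integer $c\ge2$ is an* exponent *of $M$ if $\max\{n,2\}^c$ inequalities always suffice in Property 6.*

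Every admissible procedure has an exponent. Pokutta and Schulz [2013] verify admissibility for Gomory-Chvátal cuts, split cuts, the Lovász-Schrijver operators $N_0$ and $N$, and each fixed level of the Sherali-Adams hierarchy. Our lower bounds do not use Properties 3 and 4.

**Lemma 2.2.** *If $M$ is symmetric and admissible with exponent $c$, then $M^r$ is symmetric and admissible with exponent $rc$, for every $r\ge1$.*

*Proof.* Only Property 6 needs an argument. An inequality valid for $M(M^{r-1}(P))$ needs at most $\max\{n,2\}^c$ inequalities from a description of $M^{r-1}(P)$. By induction, each of these needs at most $\max\{n,2\}^{(r-1)c}$ inequalities of $P$. By Property 2, the union of these subsystems suffices. □

For a finite system $\mathcal A$ and a partition $\pi$ of $[n]$, let
$$Q(\mathcal A,\pi)=\{x\in[0,1]^n: x\text{ satisfies }\mathcal A\text{ and is constant on each class of }\pi\}.$$
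We say that $(\mathcal A,\pi)$ *supports* an inequality if that inequality is valid for $M(Q(\mathcal A,\pi))$. By Property 1, it then holds at every 0/1 point of $Q(\mathcal A,\pi)$.

**Lemma 2.3.** *Let $M$ be symmetric and admissible with exponent $c$, and suppose that $(\mathcal A,\pi)$ supports $wx\ge\delta$. Let $\pi'$ be a coarsening of $\pi$ with at most $d$ classes, where $d\ge2$. Then $(\mathcal A',\pi')$ supports $wx\ge\delta$ for some $\mathcal A'\subseteq\mathcal A$ with $|\mathcal A'|\le d^c$.*

*Proof.* By Property 2, $(\mathcal A,\pi')$ supports the inequality. Let $\pi'$ have $d'$ classes, and let $\iota:[0,1]^{d'}\to[0,1]^n$ copy the $j$-th coordinate to all members of the $j$-th class. This map is a composition of duplications and a permutation, so it commutes with $M$. We have $Q(\mathcal A,\pi')=\iota(Q')$, where $Q'$ is described by substituting $x=\iota(u)$ in $\mathcal A$. Hence $w\,\iota(u)\ge\delta$ is valid for $M(Q')$. Apply Property 6 in dimension $d'$ and map back by $\iota$. □

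We use Bernstein's inequality in the following form. If $X_1,X_2,\dots$ are finitely many independent variables with mean zero, $X_i\le B$ and $\sum_i\mathbb E X_i^2\le V$, then for $t>0$,
$$\Pr\Big[\sum_iX_i>t\Big]\le\exp\Big(-\frac{t^2}{2V+Bt}\Big).\tag{1}$$

## 3 Randomized Rounding Survives Admissible Cuts.

Let $n\ge16$ and $y\in[0,1]^n$. The *rounding* of $y$ is the random point $Z\in\{0,1\}^n$ with independent coordinates and $\mathbb EZ=y$. Its *support* consists of the 0/1 points that agree with $y$ on the integral coordinates of $y$. For $a\in\mathbb R^n$ define
$$\sigma_y(a)^2=\sum_ia_i^2y_i(1-y_i),\qquad \nu_y(a)=\max_i|a_i|,\qquad \varepsilon_y(a)=\max_i\max\{a_iy_i,\,-a_i(1-y_i)\}.$$
Here $i$ ranges over the fractional coordinates of $y$, and an empty maximum is 0. Thus $\sigma_y(a)$ is the standard deviation of $aZ$, and $\varepsilon_y(a)$ is the most that one term of $aZ$ can fall below its mean.

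Let $C_0$ be a large absolute constant, fixed in the proof of Theorem 3.2. Given $c\ge2$, put $\Lambda=c\log c$.

**Definition 3.1.** *An inequality $ax\ge b$ with real coefficients is* $c$-safe at $y$ *if*
$$ay-b\ \ge\ C_0\big(\sqrt\Lambda\,\sigma_y(a)+\Lambda\,\nu_y(a)+c\,\varepsilon_y(a)\log\log n\big).$$

The dimension enters only through the last term. In particular, $Z$ may violate a safe inequality with a probability that does not tend to zero with $n$.

**Theorem 3.2.** *Let $M$ be symmetric and admissible with exponent $c$. Let $n\ge16$, let $P\subseteq[0,1]^n$ be described by a system $\mathcal A$, and let $Z$ be the rounding of $y\in[0,1]^n$. Suppose that each inequality of $\mathcal A$ is implied, on the support of $Z$, by an inequality that is $c$-safe at $y$. Then every inequality $wx\ge\delta$ valid for $M(P)$ satisfies*
$$\Pr[wZ\ge\delta]\ge\tfrac12,\qquad\text{and consequently}\qquad\delta\le wy+\sigma_y(w).$$

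The proof generates $Z$ in stages, identifying more coordinates at each stage.

An *alphabet* is the circle $\mathbb R/\mathbb Z$ or a cyclic group $\mathbb Z_q$, with the uniform measure. An *arc* is a cyclic interval, which may be empty or the whole alphabet. A *frame* with $G$ blocks over the alphabet $\Omega$ is a map $f:\Omega^G\to\{0,1\}^n$ of the form
$$f(v)_i=1\iff v_{g(i)}\in I_i,$$
where $g(i)\in[G]$ and $I_i$ is an arc. Let $\pi(f)$ be the partition of $[n]$ that joins two coordinates when they are the same function of $v$. Over $\mathbb Z_q$ with $q\ge2$, it has at most $Gq^2$ classes.

Let $s\ge 2$ be an integer, and let $f$ have $G\le s^{40}$ blocks over the circle or over $\mathbb Z_{s^6}$. Divide the alphabet into $s^3$ consecutive arcs of equal measure, indexed by $\mathbb Z_{s^3}$. For each block $g$ make the following choices, all uniform and independent:

- a point $\omega_g(u)$ in the $u$-th arc, for each $u\in\mathbb Z_{s^3}$;
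- a shift $t_g\in\mathbb Z_{s^3}$;
- a bucket $h(g)\in[s^{20}]$.

The *compression of $f$ to scale $s$* is $f'=f\circ\Theta$, where
$$\Theta(v')_g=\omega_g\big(v'_{h(g)}+t_g\big).$$
Each $\omega_g$ preserves cyclic order, so preimages of arcs are arcs. Therefore $f'$ is a frame with $s^{20}$ blocks over $\mathbb Z_{s^3}$. The partition $\pi(f')$ coarsens $\pi(f)$ and has at most $s^{26}$ classes. For each fixed $v'$, the point $\Theta(v')$ is uniform on $\Omega^G$.

We track the slack of an inequality as follows. Write $\|\phi\|^2=\mathbb E\phi^2$ and $\langle\phi,\psi\rangle=\mathbb E\phi\psi$ for functions on an alphabet. Let $\varepsilon,\theta\ge0$. A *$(\Delta,\varepsilon,\theta)$-certificate* for an inequality on $f$ is a family of step functions $\phi_g:\Omega\to\mathbb R$ of mean zero such that
$$\sum_g\|\phi_g\|^2\le1+\theta,\qquad|\phi_g|\le1+\theta,\qquad\phi_g\le\varepsilon+\theta,$$
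and such that $f(v)$ satisfies the inequality whenever $\sum_g\phi_g(v_g)\le\Delta$.

**Lemma 3.3.** *There is an absolute integer constant $C_1\ge107$ such that the following holds for $c\ge2$ and $s\ge C_1c^2$. Let $f'$ be the compression of $f$ to scale $s$. If an inequality has a $(\Delta,\varepsilon,1/s)$-certificate on $f$, then with probability at least $1-2s^{-53c}$ it has a $(\Delta',\varepsilon,4/s)$-certificate on $f'$, where*
$$\Delta'=\Delta-53c\,\varepsilon-107c/s.$$

*Proof.* All constants implied in this proof are absolute.

*Sampling.* Let $m_g=s^{-3}\sum_u\phi_g(\omega_g(u))$, so that $\mathbb Em_g=0$. The terms $s^{-3}\phi_g(\omega_g(u))$, over all $g$ and $u$, are independent. They have absolute value at most $2s^{-3}$, and their second moments sum to at most $2s^{-3}$.

Similarly, the terms $s^{-3}\phi_g(\omega_g(u))^2$ are independent and lie in $[0,4s^{-3}]$. Their means sum to $\sum_g\|\phi_g\|^2$, and their second moments sum to at most $8s^{-3}$.

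Apply (1) with $t=1/s$ to the centered terms. Except with probability $O(s^{40})e^{-\Omega(s)}$,
$$|m_g|\le\frac1s\ \text{ for all }g,\qquad\sum_gm_g\le\frac1s,\qquad\sum_g\|\phi_g\circ\omega_g\|^2\le1+\frac2s.$$
Fix such points $\omega_g(u)$ and put $\psi_g=\phi_g\circ\omega_g-m_g$. These functions on $\mathbb Z_{s^3}$ have mean zero and satisfy
$$\sum_g\|\psi_g\|^2\le1+2/s,\qquad|\psi_g|\le1+2/s,\qquad\psi_g\le\varepsilon+2/s.\tag{2}$$

*Heavy blocks.* Call $g$ *heavy* if $\max|\psi_g|>s^{-3}$, and *light* otherwise. A heavy block has $\|\psi_g\|^2\ge s^{-9}$, so there are at most $2s^9$ heavy blocks. Go through them in order, and *discard* one if its bucket already contains a heavy block. The probability of at least $53c$ discards is at most
$$\big((2s^9)^2/s^{20}\big)^{53c}\le s^{-53c}.$$
For a bucket $j$, let $X_j(u)=\psi_g(u+t_g)$ if $g$ is the retained heavy block in $j$, and let $X_j=0$ if there is none.

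*Light blocks.* Let $Y_j(u)$ be the sum of $\psi_g(u+t_g)$ over the light blocks $g$ with $h(g)=j$. We need three estimates.

First, fix $j$ and $u$. Then $Y_j(u)$ is a sum of independent terms of mean zero and absolute value at most $s^{-3}$, with total variance at most $2s^{-20}$. By (1) and a union bound, except with probability $O(s^{23})e^{-\Omega(s)}$,
$$|Y_j(u)|\le s^{-2}\quad\text{for all }j,u.\tag{3}$$

Second, condition on $h$. The functions $Y_j$ are then independent, and averaging over the shifts gives $\sum_j\mathbb E\|Y_j\|^2=\sum_{g\text{ light}}\|\psi_g\|^2\le2$. The variables $\min\{\|Y_j\|^2,s^{-4}\}$ therefore have total variance at most $2s^{-4}$. They equal $\|Y_j\|^2$ when (3) holds. By (1), outside a further event of probability $e^{-\Omega(s)}$,
$$\sum_j\|Y_j\|^2\le\sum_{g\text{ light}}\|\psi_g\|^2+1/s.\tag{4}$$

Third, condition only on the buckets and shifts of the heavy blocks. Then
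$$\sum_j\langle X_j,Y_j\rangle=\sum_{g\text{ light}}\big\langle X_{h(g)},\psi_g(\cdot+t_g)\big\rangle$$
is a sum of independent terms of mean zero and absolute value at most $2s^{-3}$. By the Cauchy-Schwarz inequality, the term of $g$ has second moment at most $2s^{-20}\|\psi_g\|^2$. By (1), except with probability $e^{-\Omega(s)}$,
$$2\sum_j\langle X_j,Y_j\rangle\le1/s.\tag{5}$$

*The new certificate.* The total failure probability is at most $s^{-53c}+O(s^{40})e^{-\Omega(s)}$. Since $s\ge C_1c^2$, this is at most $2s^{-53c}$ for large $C_1$. Suppose that nothing fails, and put $\phi'_j=X_j+Y_j$. These functions have mean zero. By (2)–(5), they obey the three bounds required for $\theta=4/s$. Each discarded block contributes at most $\varepsilon+2/s$, so for every $v'$,
$$\sum_g\phi_g(\Theta(v')_g)\le\frac1s+\sum_j\phi'_j(v'_j)+53c\Big(\varepsilon+\frac2s\Big).$$
The right-hand side is at most $\Delta$ whenever $\sum_j\phi'_j(v'_j)\le\Delta'$. □

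*Proof of Theorem 3.2.* Start with the frame $f$ that has $n$ blocks over the circle, with $f(v)_i=1$ exactly when $v_i\in[0,y_i)$. For uniform $v$, the point $f(v)$ is distributed as $Z$.

Consider an inequality of $\mathcal A$ and a safe inequality $ax\ge b$ that implies it. If $\nu_y(a)=0$, both hold on the whole support of $Z$, and the zero functions form a certificate with $\varepsilon=0$ and any $\Delta$. Otherwise, scale so that $\sigma_y(a)+\sqrt\Lambda\,\nu_y(a)=1$. The functions $\phi_i(v_i)=a_i(y_i-f(v)_i)$ sum to $ay-af(v)$. They form a $(\Delta,\varepsilon,0)$-certificate with
$$\varepsilon=\varepsilon_y(a)\le1/\sqrt\Lambda,\qquad\Delta=C_0\big(\sqrt\Lambda+c\,\varepsilon\log\log n\big).$$

Let $s_0=C_1c^2$, $s_{j+1}=s_j^2$ and $J=\lceil\log\log n\rceil$, so that $s_J\ge n$. Compress $f$ successively to the scales $s_J,s_{J-1},\dots,s_0$, using fresh randomness each time. Let $f^*$ be the last frame and let $v^*$ be a uniform argument for it. Each compression preserves the uniform distribution, so $f^*(v^*)$ is distributed as $Z$.

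The system $\mathcal A$ with the partition into singletons supports $wx\ge\delta$. At the start, and after each compression, apply Lemma 2.3 to the partition of the current frame. This gives a shrinking sequence of subsystems. Each of them, with the current partition, supports $wx\ge\delta$, and each depends only on the compressions already made.

Just before the compression to scale $s$, the partition has at most $s^{52}$ classes. The subsystem then has at most $s^{52c}$ inequalities. Since $4/s^2\le1/s$, the certificates from the preceding step meet the hypothesis of Lemma 3.3. So all these inequalities receive new certificates, except with probability $2s^{-c}\le1/s$. The probability that any step fails is at most $\sum_j1/s_j\le2/s_0\le1/4$.

Suppose that no step fails. There are $J+1\le2\log\log n$ steps, so the parameter $\Delta$ of each remaining inequality has dropped by at most
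$$106c\,\varepsilon\log\log n+214c/s_0\le106c\,\varepsilon\log\log n+1.$$
For $C_0\ge106$ it is still at least $C_0\sqrt\Lambda/2$. The final certificate has total variance at most 2, and its functions are bounded above by $\varepsilon+4/s_0\le2/\sqrt\Lambda$. By (1), the point $f^*(v^*)$ violates the inequality with probability at most $e^{-C_0\Lambda/8}$.

The last subsystem has at most $s_0^{26c}=e^{O(\Lambda)}$ inequalities. If the absolute constant $C_0$ is large enough, $f^*(v^*)$ satisfies all of them with probability at least $3/4$. This 0/1 point is constant on the classes of $\pi(f^*)$, so it then satisfies $wx\ge\delta$. Altogether $\Pr[wZ\ge\delta]\ge1/2$.

Finally, if $t=\delta-wy$ exceeded $\sigma=\sigma_y(w)$, Cantelli's inequality would give $\Pr[wZ\ge\delta]\le\sigma^2/(\sigma^2+t^2)<1/2$. □

## 4 A Universal Bound for Covering Problems.

A *covering polytope* is a nonempty polytope $P=\{x\in[0,1]^n:Ax\ge b\}$ with $A\ge0$. Consider a row $ax\ge b_0$ and a set $W\subseteq[n]$ with residual demand $b_W=b_0-\sum_{i\in W}a_i>0$. The associated *knapsack-cover inequality* of Carr et al. [2000] is
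$$\sum_{i\notin W}\min\{a_i,b_W\}\,x_i\ge b_W.$$
Let $P^{KC}$ be obtained by adding all these inequalities to $P$. For set cover, where $A$ is a 0/1 matrix and $b$ is the all-ones vector, $P^{KC}=P$.

**Theorem 4.1.** *For every symmetric admissible $M$ there is a constant $K'_M$ with the following property. For all $n\ge16$, all covering polytopes $P\subseteq[0,1]^n$, all rational objectives $w\ge0$ and all $r\ge1$,*
$$z(M^r(P))\le K'_M\,r\,(\log r+\log\log n)\;z(P^{KC}).$$

*Proof.* Let $c_M$ be an exponent of $M$. By Lemma 2.2, we may apply Theorem 3.2 to $M^r$ with $c=rc_M$. Put $R=16C_0^2(\Lambda+c\log\log n)$. Let $x^*$ be optimal for $P^{KC}$, and define $y_i=\min\{1,Rx^*_i\}$ and $W=\{i:y_i=1\}$.

A row with $b_W\le0$ holds on the whole support of $Z$, so it is implied there by the safe inequality $0\ge0$. Any other row is implied there by $\tilde ax\ge1$, where $\tilde a_i=\min\{a_i/b_W,1\}$ for $i\notin W$ and $\tilde a_i=0$ for $i\in W$. The knapsack-cover inequality gives $\mu:=\tilde ay\ge R$. Moreover, $\sigma_y(\tilde a)\le\sqrt\mu$ and $\varepsilon_y(\tilde a)\le\nu_y(\tilde a)\le1$. The right-hand side in Definition 3.1 is therefore at most $\mu/4+\mu/16\le\mu-1$, and $\tilde ax\ge1$ is safe.

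Hence $wZ\ge z(M^r(P))$ with probability at least $1/2$. Markov's inequality yields $z(M^r(P))\le2wy\le2R\,wx^*$. □

**Corollary 4.2.** *Let $M$ be symmetric and admissible. If the linear relaxation of a set cover instance with $n\ge16$ sets has integrality gap $g>1$, then $M$ needs $\Omega_M\big(g/(\log g+\log\log n)\big)$ rounds to close the gap.*

The dependence on $r$ in Theorem 4.1 is optimal up to the logarithmic factor. Let $r\le k\le n/2$, and require $\sum_{i\in S}x_i\ge1$ for all $k$-sets $S$. The minimum of $\sum_ix_i$ is $n/k$. Suppose that $\sum_{i\in S}x_i\ge j$ is known for all sets of size $k+j-1$. Averaging over such subsets of a $(k+j)$-set and rounding up gives the right-hand side $j+1$ for that set. Thus $r$ rounds of Gomory-Chvátal cuts prove the bound $(r+1)n/(k+r)$, an improvement by a factor of at least $(r+1)/2$.

On instances of polynomial size the gap is $O(\log n)$, so Theorem 4.1 is informative for fewer than $O(\log n)$ rounds. We next show that on expanding instances the loss stays constant for polynomially many rounds.

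## 5 Expanding Systems of Constraints.

A $k$-uniform hypergraph on $[n]$ is *$s$-expanding* if any $j\le s$ of its edges cover at least $7kj/8$ vertices. Suppose that each edge carries a Boolean constraint on its $k$ variables. A constraint is *$\ell$-flexible*, where $1\le\ell\le k$, if every assignment to any $k-\ell$ of its variables extends to a satisfying assignment. Clauses and parity equations are 1-flexible.

The *local relaxation* $L$ consists of the points of $[0,1]^n$ whose restriction to each edge lies in the convex hull of the satisfying assignments of that edge. It is contained in the usual relaxation by clause inequalities.

**Theorem 5.1.** *For every symmetric admissible $M$ there is a constant $K=K_M$ with the following property. Let $n\ge16$, let $k\ge K\log\log n$, and let $r\ge\log\log n$ be an integer. Consider $\ell$-flexible constraints on a $k$-uniform, $7r^2$-expanding hypergraph on $[n]$. Then every polytope $P$ with $L\subseteq P\subseteq[0,1]^n$ satisfies*
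$$\Big[\frac{K\ell}k,\,1-\frac{K\ell}k\Big]^n\subseteq M^r(P).$$

For the rest of the section, fix an exponent $c$ of $M$ and let $K$ be large in terms of $c$. We may assume that the box is nonempty, so that $\ell\le k/(2K)\le k/8$.

A *state of order $u$* consists of a set $F\subseteq[n]$, a set $\mathcal E$ of edges contained in $F$, and an assignment $\rho\in\{0,1\}^F$, such that:

- $\rho$ satisfies the constraints of $\mathcal E$;
- every edge outside $\mathcal E$ has at most $k/2$ vertices in $F$;
- $|F|\le k(u+|\mathcal E|/2)$ and $|\mathcal E|\le3u$.

The empty state has order 0.

**Lemma 5.2.** *Let $(F,\mathcal E,\rho)$ be a state of integer order $u\le2r^2-r$, and let $T\subseteq[n]\setminus F$ with $|T|\le rk$. Then there are a set $F'\supseteq F\cup T$, edges $e_1,\dots,e_p\subseteq F'$, and sets $\Pi_i\subseteq e_i\setminus F$ with the following properties.*

1. *$|\Pi_i|\ge k/4$, and $\Pi_i$ is disjoint from $e_1,\dots,e_{i-1}$.*
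2. *If $\rho'\in\{0,1\}^{F'}$ extends $\rho$ and satisfies $e_1,\dots,e_p$, then $(F',\mathcal E\cup\{e_1,\dots,e_p\},\rho')$ is a state of order $u+r$.*

*Proof.* Put $u'=u+r$. Start with $F'=F\cup T$ and $\mathcal E'=\mathcal E$. While some edge outside $\mathcal E'$ has more than $k/2$ vertices in $F'$, add it to $\mathcal E'$ and add its vertices to $F'$. Throughout, $|F'|\le k(u'+|\mathcal E'|/2)$. As long as $|\mathcal E'|\le7r^2$, expansion gives $|F'|\ge7k|\mathcal E'|/8$, and hence $|\mathcal E'|\le8u'/3$. Since $3u'+1\le7r^2$, the size of $\mathcal E'$ never reaches $3u'+1$. This proves Part 2.

Now take any $j\ge1$ of the new edges. By expansion, at most $kj/4$ of their $kj$ incidences involve a vertex shared by two or more of them. Each of these edges has at least $k/2$ vertices outside $F$. So one of them has at least $k/4$ vertices that lie outside $F$ and outside the other $j-1$ edges. Put this edge last and repeat with the rest to obtain Part 1. □

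Put $\beta=K\ell/(2k)$, and let $\beta_j=\beta(1+j/(2r))$ for $0\le j\le r+1$. Then $\beta\le\beta_j\le2\beta$. Let $\mathcal Y_j$ be the set of points $y$ for which there is a state $(F,\mathcal E,\rho)$ of order $r(r+1-j)$ such that $y$ equals $\rho$ on $F$ and has all other coordinates in $[\beta_j,1-\beta_j]$.

Complementing variables preserves flexibility and safety, and it respects the definitions of $L$ and $\mathcal Y_j$. In the next two proofs we may therefore assume that the inequality under consideration has nonnegative coefficients. We write $a_F\rho=\sum_{v\in F}a_v\rho_v$.

**Lemma 5.3.** $\mathcal Y_0\subseteq L$.

*Proof.* Let $y\in\mathcal Y_0$ have the state $(F,\mathcal E,\rho)$. The edges of $\mathcal E$ are satisfied by $\rho$. For another edge $e$, let $ax\ge b$ be an inequality in the variables of $e$, with $a\ge0$, that holds for all satisfying assignments. Let $\alpha$ be the $\ell$-th smallest coefficient on $e\setminus F$.

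By flexibility, some satisfying assignment agrees with $\rho$ on $e\cap F$ and vanishes on $e\setminus F$, except possibly on the $\ell$ variables with the smallest coefficients. Hence $b\le a_F\rho+\ell\alpha$. On the other hand, for $K\ge6$,
$$ay\ge a_F\rho+\beta(k/2-\ell)\alpha\ge a_F\rho+\ell\alpha.\qquad\square$$

The next lemma turns the conclusion of Theorem 3.2 on $\mathcal Y_{j-1}$ into its hypothesis on $\mathcal Y_j$.

**Lemma 5.4.** *Let $1\le j\le r+1$, and suppose that $b\le ay'+\sigma_{y'}(a)$ for all $y'\in\mathcal Y_{j-1}$. Let $y\in\mathcal Y_j$. Then, on the smallest face of the cube containing $y$, the inequality $ax\ge b$ is implied by an inequality that is $c$-safe at $y$.*

*Proof.* Assume that $a\ge0$, and let $(F,\mathcal E,\rho)$ be the state of $y$. Let $T$ consist of $rk$ variables outside $F$ with the largest coefficients, and let $\lambda$ be the smallest coefficient on $T$. If fewer than $rk$ variables lie outside $F$, let $T$ contain all of them and put $\lambda=0$. Apply Lemma 5.2. All coefficients outside $F'$ are at most $\lambda$.

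Let $\alpha_i$ be the $\ell$-th smallest coefficient on $\Pi_i$, and put
$$S=\sum_{i=1}^p\alpha_i,\qquad\mu=\sum_{v\notin F'}a_vy_v.$$

*Bounding the right-hand side.* Extend $\rho$ by zeros to $F'$. For $i=1,\dots,p$ in turn, satisfy $e_i$ by changing only the $\ell$ variables of $\Pi_i$ with the smallest coefficients. This does not disturb the earlier edges. Call the resulting assignment $\rho'$.

Let $y'$ equal $\rho'$ on $F'$ and $(1-\frac1{4r})y$ elsewhere. Since $(1-\frac1{4r})\beta_j\ge\beta_{j-1}$, we have $y'\in\mathcal Y_{j-1}$. Also $\sigma_{y'}(a)^2\le\lambda\mu$. The hypothesis gives
$$\tilde b:=b-a_F\rho\ \le\ \ell S+\Big(1-\frac1{4r}\Big)\mu+\sqrt{\lambda\mu}.\tag{6}$$

*Lowering the coefficients.* Let $\kappa=\lceil k/8\rceil$. Since $|\Pi_i|-\ell+1\ge\kappa$, there is a set $\Pi_i^+\subseteq\Pi_i$ of $\kappa$ variables whose coefficients are at least $\alpha_i$. These sets are pairwise disjoint. Put $\tilde a_v=0$ on $F$ and $\tilde a_v=a_v$ outside $F'$. For $v\in F'\setminus F$, put
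$$\tilde a_v=\frac{\beta}{2y_v}\Big(\lambda\,\mathbf 1[v\in T]+\sum_i\alpha_i\mathbf 1[v\in\Pi_i^+]\Big).$$
Then $0\le\tilde a\le a$, so $\tilde ax\ge\tilde b$ implies $ax\ge b$ on the face defined by $\rho$.

*Safety.* We have $\tilde ay=H+\mu$, where
$$H=\frac\beta2(\lambda rk+\kappa S)\ \ge\ K\ell\Big(\frac{\lambda r}4+\frac S{32}\Big).$$
Put $D=H+\mu/(4r)$. Then
$$\ell S\le\frac{32D}K,\qquad\lambda\le\frac{4D}{Kr},\qquad\lambda\mu\le\frac{16D^2}K,\qquad\beta S\le\frac{16D}k.$$
By (6), for large $K$,
$$\tilde ay-\tilde b\ \ge\ D-\ell S-\sqrt{\lambda\mu}\ \ge\ D/2.$$
The three quantities in Definition 3.1 satisfy
$$\nu_y(\tilde a)\le\max\{\lambda,S\}\le\frac{32D}K,$$
$$\sigma_y(\tilde a)^2\le\lambda\mu+\nu_y(\tilde a)H\le\frac{48D^2}K,$$
$$\varepsilon_y(\tilde a)\le\max\{\lambda,\beta S\}\le\frac{16D}{K\log\log n}.$$
The last bound uses $r\ge\log\log n$ and $k\ge K\log\log n$. If $K$ is large in terms of $c$, the right-hand side in Definition 3.1 is at most $D/2$. □

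*Proof of Theorem 5.1.* We claim that, for $0\le j\le r$, each inequality $ax\ge b$ valid for $M^j(P)$ satisfies $b\le ay+\sigma_y(a)$ for all $y\in\mathcal Y_j$. For $j=0$ this follows from Lemma 5.3. If it holds for $j-1$, then by Lemma 5.4 any description of $M^{j-1}(P)$ meets the hypothesis of Theorem 3.2 at each $y\in\mathcal Y_j$. That theorem gives the claim for $j$.

Now apply Lemma 5.4 once more, with $j=r+1$. An inequality that is safe at $y$ holds at $y$, so $\mathcal Y_{r+1}\subseteq M^r(P)$. Using the empty state, we see that $\mathcal Y_{r+1}$ contains $[2\beta,1-2\beta]^n$. □

## 6 Implications for Set Cover and Constraint Satisfaction.

In this section $K_M$ is the constant of Theorem 5.1, and $\gamma=2^{-34}$. A *random hypergraph* has $m$ independent, uniformly chosen $k$-subsets of $[n]$ as its edges.

**Lemma 6.1.** *Let $k\ge16$ and $m\le2^{k+1}n$. With probability at least $1-2^{1-k}$, the random hypergraph is $(2^{-64}n/k)$-expanding.*

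*Proof.* Let $kj/n\le2^{-64}$, and expose the vertices of $j$ given edges one at a time. Each repeats an earlier vertex with conditional probability at most $kj/n$. So the probability of more than $kj/8$ repetitions is at most $2^{kj}(kj/n)^{kj/8}$. There are at most $(em/j)^j\le(4^kn/(kj))^j$ sets of $j$ edges. The product of these bounds is
$$\big(8^k(kj/n)^{k/8-1}\big)^j\le\big(8^k2^{-4k}\big)^j=2^{-kj}.$$
Sum over $j\ge1$. □

If $k\le\log n$ and $n$ is large, then $r=\lfloor\gamma\sqrt{n/k}\rfloor$ satisfies $r\ge\log\log n$ and $7r^2\le2^{-64}n/k$. We use this value in Theorem 5.1. Its conclusion then also holds for fewer rounds, by Property 1.

The vertex cover problem of a hypergraph minimizes $\sum_ix_i$ over the 0/1 points of
$$P=\Big\{x\in[0,1]^n:\sum_{i\in e}x_i\ge1\text{ for all edges }e\Big\}.$$
It is a set cover problem whose sets are the vertices and whose elements are the edges.

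**Theorem 6.2.** *For all large $n$ and $\log\log n\le k\le\log n$, there is a $k$-uniform hypergraph with $n$ vertices and $2^{k+1}n$ edges that has the following property. For every symmetric admissible $M$ with $K_M\log\log n\le k$,*
$$\frac{z(P_I)}{z(M^r(P))}\ge\frac k{2K_M}\qquad\text{for all }r\le\gamma\sqrt{n/k}.$$

*Proof.* A fixed set of $\lfloor n/2\rfloor$ vertices misses a random edge with probability at least $2^{-k}(1-2k/n)^k\ge2^{-k-1}$. It therefore meets all edges with probability at most $e^{-n}$. By a union bound and Lemma 6.1, some hypergraph is $(2^{-64}n/k)$-expanding and has $z(P_I)>n/2$.

Since $K_M/k\le1/2$, Theorem 5.1 with $\ell=1$ shows that $M^r(P)$ contains the point with all coordinates equal to $K_M/k$. Hence $z(M^r(P))\le K_Mn/k$. □

Taking $k=\lfloor\log n\rfloor$ gives a single family for all procedures.

**Corollary 6.3.** *There is a family of set cover instances with $n$ sets and $m\le2n^2$ elements that has the following property. For every symmetric admissible $M$, and all $n$ large in terms of $M$, the integrality gap after $\lfloor\gamma\sqrt{n/\log n}\rfloor$ rounds of $M$ is $\Omega_M(\log m)$.*

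Both gaps have optimal order. The linear relaxation itself has gap at most $k$, by rounding up all coordinates of value at least $1/k$. It also has gap at most $1+\ln m$ [Chvátal, 1979].

We turn to refutations.

**Theorem 6.4.** *Fix $\epsilon>0$ and a symmetric admissible $M$. Let $n$ be large, and let $K_M\log\log n\le k\le\log n$. For each of the following two descriptions there is a system of constraints on $n$ variables, each constraint involving $k$ variables, whose local relaxation satisfies $M^r(L)\ne\emptyset$ for all $r\le\gamma\sqrt{n/k}$.*

1. *The system consists of $\lceil n/\epsilon^2\rceil$ parity equations, and no assignment satisfies more than a $1/2+\epsilon$ fraction of them. It depends only on $n$, $k$ and $\epsilon$.*
2. *The system consists of $2^kn$ constraints, and no assignment satisfies more than a $2^{-\Omega_M(k)}$ fraction of them. It may depend on $K_M$.*

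*Proof.* Take a hypergraph from Lemma 6.1 with the stated number $m$ of edges.

For Part 1, choose the right-hand sides at random. By Hoeffding's inequality, a fixed assignment satisfies more than $(1/2+\epsilon)m$ equations with probability at most $e^{-2n}$. A union bound over the assignments gives the system, and its constraints are 1-flexible.

For Part 2, let $\ell=\lfloor k/(2K_M)\rfloor$. Include each point of $\{0,1\}^k$ in a predicate independently with probability $2^{-\ell/2}$. Some $\ell$-dimensional face is missed with probability at most $3^k\exp(-2^{\ell/2})=o(1)$. By Markov's inequality, there is thus an $\ell$-flexible predicate of density at most $\eta=2^{1-\ell/2}$. Place it on each edge with independent random negations of its arguments. By Chernoff's bound, a fixed assignment satisfies more than $4\eta m$ constraints with probability at most $e^{-\eta m}\le e^{-n}$. Again a union bound gives the system.

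In both cases $K_M\ell/k\le1/2$, so Theorem 5.1 puts the center of the cube in $M^r(L)$. □

With $k=\lfloor\log n\rfloor$, Part 1 gives one family of unsatisfiable formulas with $O(n^2)$ clauses that has rank $\Omega(\sqrt{n/\log n})$ in every symmetric admissible proof system. For a given system, the choice $k=\lceil K_M\log\log n\rceil$ gives formulas with $n(\log n)^{O_M(1)}$ clauses and rank $\Omega_M(\sqrt{n/\log\log n})$.

## 7 A Procedure That Solves All Problems of Bounded Width.

The width $k$ in Section 6 grows with $n$. We now show that this cannot be avoided.

**Definition 7.1.** *Fix $k\ge2$. A* chain *$\mathcal C$ is a set of nonempty faces of $[0,1]^n$ that is totally ordered by inclusion and contains the cube itself. A face is* close to $\mathcal C$ *if it is a face of codimension at most $k$ of some member of $\mathcal C$. Let $S_{\mathcal C}(P)$ be obtained from $\{0,1\}^n$ by deleting all faces that are close to $\mathcal C$ and disjoint from $P$. Define*
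$$M_k(P)=P\cap\bigcap_{\mathcal C}\operatorname{conv}S_{\mathcal C}(P).$$

**Theorem 7.2.** *The procedure $M_k$ is symmetric and admissible. If $P$ is described by inequalities that involve at most $k$ variables each, then $M_k(P)=P_I$.*

*Proof.* Properties 1, 2 and 4 are immediate, as is invariance under flips and permutations.

For Property 3, the inclusion $M_k(F\cap P)\subseteq F\cap M_k(P)$ follows from Properties 1 and 2. For the reverse inclusion, take a chain $\mathcal C$. Let $\mathcal C'$ consist of the cube and the nonempty intersections of $F$ with members of $\mathcal C$. If $G$ is close to $\mathcal C$ and misses $F\cap P$, then $G\cap F$ is either empty, or close to $\mathcal C'$ and disjoint from $P$. As $F$ is a face of the cube,
$$F\cap\operatorname{conv}S_{\mathcal C'}(P)=\operatorname{conv}(F\cap S_{\mathcal C'}(P))\subseteq\operatorname{conv}S_{\mathcal C}(F\cap P).$$

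Next let $\iota(x)=(x,x_i)$ be a duplication. Given a chain $\mathcal C$ in dimension $n+1$, the nonempty preimages of its members form a chain $\mathcal C'$. Nonempty preimages of faces close to $\mathcal C$ are close to $\mathcal C'$. Hence $\iota(S_{\mathcal C'}(P))\subseteq S_{\mathcal C}(\iota(P))$.

Conversely, given a chain $\mathcal C$ in dimension $n$, let $\mathcal C''=\{F\times[0,1]:F\in\mathcal C\}$. The two faces on which $\{x_i,x_{n+1}\}=\{0,1\}$ are close to $\mathcal C''$ and miss $\iota(P)$. The same is true of $G\times[0,1]$ whenever $G$ is close to $\mathcal C$ and misses $P$. Hence $S_{\mathcal C''}(\iota(P))\subseteq\iota(S_{\mathcal C}(P))$. Together, the two inclusions give $M_k(\iota(P))=\iota(M_k(P))$.

For Property 6, an inequality valid for $M_k(P)$ follows from at most $n+1$ inequalities, each of which belongs to the description of $P$ or is valid for some $S_{\mathcal C}(P)$. At most $(n+1)(2n+1)^k$ faces are close to a given chain. By Helly's theorem, if such a face misses $P$, then $n+1$ inequalities of $P$ already show this. Collecting all these inequalities gives a subsystem of size $O_k(n^{k+3})$ that suffices.

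Finally, suppose that a 0/1 point violates an inequality of $P$ with at most $k$ variables. Fixing these variables gives a face of codimension at most $k$ that contains the point and misses $P$. So for the chain consisting of the cube alone, $\operatorname{conv}S_{\mathcal C}(P)=P_I$. □

In particular, $M_4$ solves the standard relaxations of vertex cover, max cut and Max-3-SAT in one round. The known integrality gaps for these problems therefore cannot be derived from the axioms.

## 8 Conclusion.

The axioms of Pokutta and Schulz, together with symmetry, force integrality gaps on linear programs of polynomial size. For set cover, and for vertex cover in $k$-uniform hypergraphs with $K_M\log\log n\le k\le\log n$, these gaps have optimal order and persist for polynomially many rounds. For constraints of bounded width the axioms force no gap at all.

Our bound on the number of rounds is about $\sqrt n$, because Theorem 3.2 allows a dense inequality to move by a standard deviation in each round. We do not know whether the set cover gap persists for $n^{1-o(1)}$ rounds of every symmetric admissible procedure. It would also be interesting to find a natural additional axiom that excludes the procedures $M_k$, retains the classical operators, and yields universal gaps for vertex cover or max cut.
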